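# Generic Chaos of Constrained Shrinking Dimer Dynamics on Surfaces of Negative Euler Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained shrinking dimer dynamics (CSDD) of Zhang and Du searches for index-1 saddle points of an energy on a constraint manifold. We ask whether the constraint alone can prevent global convergence, and we answer this when the constraint manifold is a closed surface. Suppose its Euler characteristic is negative, and fix any metric and any positive relaxation constants. Then, for an open and dense set of smooth energies, the zero-length limit of CSDD has positive topological entropy and exponentially many periodic orbits. With an exponentially shrinking dimer of any initial length, uncountably many solutions accumulate on a set of positive entropy. On a torus or Klein bottle, the limit dynamics of a generic energy has a non-convergent trajectory. On the round sphere, all trajectories converge for a nonempty open set of energies. We make no claim about the measure of the failing initial data.

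**Keywords:** Saddle point, constrained shrinking dimer dynamics, gentlest ascent dynamics, topological entropy, Gaussian thermostat

## 1. Introduction

Transition states of an energy landscape are often computed by walking on it with a point and a direction, as in the dimer method [2], the gentlest ascent dynamics [3] and the shrinking dimer dynamics [4]. Zhang and Du [1] extended the last of these to equality constraints, such as fixed bond lengths. They identified the stable steady states of the resulting system, CSDD, with the constrained index-1 saddle points. Local theories for higher indices, general submanifolds and discrete schemes have since been developed [5, 6, 7].

Less is known globally. It is suggested in [1, Section 3.5] that bounded solutions should eventually converge. In the unconstrained case, Levitt and Ortner [8] constructed energies for which the gentlest ascent dynamics is trapped in a small annulus, stably under perturbation. Their obstruction is a local feature of the energy, and they also prove convergence for a class of energies without it.

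Constraints raise a different question: **can the constraint manifold force CSDD to fail, essentially whatever the energy?** We show that it can. On a closed surface of negative Euler characteristic, the zero-length limit of CSDD is chaotic for an open and dense set of energies. This applies, for example, to a planar ring of five atoms with equal fixed bond lengths. We know of no earlier proof of positive entropy for dimer or gentlest ascent dynamics.

Our starting point is that, away from critical points, the dimer center moves along geodesics of a metric connection. Such systems are called Gaussian thermostats [9]. The change of variables doubles the angle of the dimer, as in the local planar analysis of [8]. For Riemannian geodesics, negative Euler characteristic forces positive entropy [10, 11]. That argument does not apply here, because our connection has no length to minimize and is singular at every critical point.

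We cut the surface along the trajectories leaving the minima and maxima, stopping each cut when it meets another. This rule is borrowed from the motorcycle graphs of [12]. The Euler characteristics of the pieces add up to twice that of the surface, and finite covers deal with cuts that never stop. We then find periodic orbits by minimizing convex sets instead of length.

Section 2 formulates the dynamics and studies its steady states. Section 3 constructs a convex piece of negative Euler characteristic. Section 4 proves the main theorem, and Section 5 gives consequences and examples.

## 2. Constrained Shrinking Dimer Dynamics on a Surface

### 2.1. Formulation

Let $M$ be a closed connected smooth Riemannian surface, such as a constraint set with its induced metric. For $E\in C^\infty(M)$, let $g$ and $H$ be the Riemannian gradient and Hessian. A dimer has center $x$, unit orientation $\pm v$ and length $l$, so $z=(x,\pm v)$ lies in the compact bundle $N$ of tangent lines.

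We take the center at the midpoint and let the length decay exponentially. Then CSDD has the form

$$\dot z=X_l(z),\qquad \mu_3\dot l=-l, \tag{1}$$

where $X_l$ is smooth in $l\in\mathbb R$. Scale time so that $\mu_1=1$, and put $\gamma=\mu_1/\mu_2>0$. The limit field $X=X_0$ is

$$\dot x=(2vv^T-I)g,\qquad \nabla_t v=-\gamma(I-vv^T)Hv. \tag{2}$$

Here $H$ is the projected Hessian of the Lagrangian, as in the stability analysis of [1] and in [5, 6]. For nonlinear constraints this means that the endpoint forces include the multiplier term. Alternatively, one may extend $E$ near $M$ to be constant along the normals.

We call (2) *chaotic* if it has both of the following properties:

- it has a compact invariant set of positive topological entropy containing no steady state;
- for some $c>0$ and all large $T$, it has at least $e^{cT}$ periodic orbits of period at most $T$.

Until Theorem 4.6 we assume that $M$ is oriented, and write $J$ for rotation by $\pi/2$. The involution $\iota(x,\pm v)=(x,\pm Jv)$ has no fixed points and reverses the sign of $X$.

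### 2.2. Tracks

Let $M^*=\{g\ne0\}$, and let $H_0$ be the trace-free part of $H$. On $M^*$ define the one-form

$$\alpha(u)=-\frac{\langle (H+2\gamma H_0)u,\,Jg\rangle}{|g|^2}.$$

**Lemma 2.1.** *Over $M^*$, the map $\pm v\mapsto u=\dot x/|g|$ identifies $N$ with the unit tangent bundle. In arc length, (2) becomes*

$$\nabla_u u=\alpha(u)Ju. \tag{3}$$

**Proof.** Let $\theta,\varphi,\psi$ be the angles of $v,g,u$ in a parallel frame along the path. Then $\psi=2\theta-\varphi$, which proves the first assertion.

In complex notation $H_0v=q\bar v$ for some $q\in\mathbb C$, and $v^2=ug/|g|$. Hence

$$\langle Hv,Jv\rangle=\operatorname{Im}(q\bar v^2)=\langle H_0u,Jg\rangle/|g|.$$

It follows that

$$\dot\theta=-\gamma\langle H_0u,Jg\rangle/|g|,\qquad \dot\varphi=\langle Hu,Jg\rangle/|g|. \tag{4}$$

The geodesic curvature of the path is $(2\dot\theta-\dot\varphi)/|g|=\alpha(u)$. □

We call the solutions of (3) *tracks*. They are the geodesics of the connection $\nabla-\alpha\otimes J$. In particular, a reversed track is a track, and distinct tracks can meet only transversally. Nearby points $x,y$ are joined by a unique short track $[x,y]$, which depends smoothly on them [13].

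Suppose a compact surface $Q$ is immersed in $M^*$ and bounded by track arcs, with interior angles $\vartheta_i$. The theorems of Gauss–Bonnet and Stokes give

$$\int_Q\Omega+\sum_i(\pi-\vartheta_i)=2\pi\chi(Q),\qquad \Omega=K_M\,dA+d\alpha, \tag{5}$$

where $K_M$ is the Gaussian curvature.

### 2.3. Analysis near steady states

Call $E$ *nondegenerate* if at every critical point the eigenvalues of $H$ are nonzero and distinct. Such energies form an open and dense subset of $C^\infty(M)$.

At a critical point, take normal coordinates with $H=\operatorname{diag}(a,b)$ and $a<b$. Let $\theta$ be the angle of $v$, and put $c=\cos2\theta$, $s=\sin2\theta$. Then

$$\dot x=\begin{pmatrix}ac&bs\\ as&-bc\end{pmatrix}x+O(|x|^2),\qquad \dot\theta=-\tfrac\gamma2(b-a)s+O(|x|). \tag{6}$$

There are two hyperbolic steady states over the point, exchanged by $\iota$. The one at $\theta=0$ has eigenvalues $a$, $-b$ and $-\gamma(b-a)$. Over a saddle it is a sink.

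Over an *extremum*, meaning a local minimum or maximum, this steady state has a one-dimensional unstable manifold. We call its two branches *launch trajectories*, and their projections *launch tracks*. The two launch tracks form a smooth *launch curve* through the extremum. At a minimum, they describe the usual search along the softest mode.

**Lemma 2.2.** *Each saddle has arbitrarily small disc neighborhoods such that every sufficiently short track with both ends outside the open disc stays outside it.*

**Proof.** The form $\phi=bx_2^2-ax_1^2$ is positive definite. By (6),

$$\dot\phi=-2c\,(a^2x_1^2+b^2x_2^2)+O(|x|^3).$$

If $\dot\phi=0$ and $x\neq0$ is small, then $c=O(|x|)$, and so

$$\ddot\phi=-2\gamma(b-a)(a^2x_1^2+b^2x_2^2)+O(|x|^3)<0.$$

Thus $\phi$ has no local minimum along a track near the saddle. Its small sublevel sets are the required discs. □

Let $M_0$ be $M$ with such an open disc removed at each saddle.

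**Lemma 2.3.** *On either side of the launch curve of an extremum $p$, there are points $p_\varepsilon\to p$ and tracks through them whose two halves converge to the two launch tracks. The convergence is uniform on compact initial arcs, and is $C^1$ away from $p$. Near $p$, the two halves lie on opposite sides of the normal to the launch curve at $p$.*

**Proof.** Replacing $(E,v)$ by $(-E,Jv)$ preserves the tracks, so assume $0<a<b$. Start at $x=(0,\varepsilon)$, $\theta=\pi/4$. On bounded time intervals, $(x/\varepsilon,\theta)$ converges in $C^1$ to the solution of (6) without error terms.

For that solution, $\theta$ decreases to $0$ and $s>0$. Hence $x$ enters the open positive quadrant and stays there. The ratio $\xi=x_2/x_1$ satisfies

$$\dot\xi=as-(a+b)c\,\xi-bs\,\xi^2,$$

so $\xi\to0$.

For small $\varepsilon$, the true trajectory therefore comes arbitrarily close to the steady state $\theta=0$ inside the cone $x_1>|x_2|$, with $x_1>0$ up to that time. Near the steady state, (6) shows that this cone is forward invariant and that $x_1$ grows in it. The trajectory thus leaves along the launch trajectory with $x_1>0$.

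The other half starts with $\theta=-\pi/4$ and is treated by changing the sign of $x_1$. For the other side of the curve, change the sign of $x$. □

### 2.4. A generic condition

We use the following assumption.

**(A)** *The energy is nondegenerate, and no launch trajectory converges to a steady state over an extremum.*

**Lemma 2.4.** *For a fixed metric and fixed $\gamma$, assumption (A) holds on a residual subset of $C^\infty(M)$.*

**Proof.** Work near a nondegenerate energy. Choose small disjoint discs about the extrema, and compact local stable manifolds over these discs. These manifolds depend continuously on $E$, and only on its restriction to the discs.

Parametrize a launch trajectory $z_E(t)$ so that it first leaves its disc at $t=0$. For one local stable manifold $W$ and one integer $T\ge1$, the set $\mathcal B=\{E:z_E(T)\in W\}$ is closed. By Baire's theorem it suffices to show that $\mathcal B$ has empty interior.

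Suppose $E$ is an interior point. Let $I=(0,t_1)$ be a short interval on which the center is outside all the discs. The trajectory is not periodic. It does not meet its image under $\iota$, since $\iota$ would then have a fixed point on it. So its track has finitely many multiple points on $[0,T]$.

Choose a nonzero covector annihilating $W$ at $z_E(T)$, and pull it back by the flow to covectors $\zeta_t$. Then $\zeta_t(X)=0$. The field (2) is linear in the energy; write $X^h$ for the field of $h$. Differentiating the condition $z_{E+\varepsilon h}(T)\in W$ gives

$$\int_0^T\zeta_t(X^h)\,dt=0$$

for every $h$ supported outside the discs.

Take $h=\frac12\beta y^2$, where $y$ is the signed distance to the track and $\beta$ is supported near a point visited only once. Along the trajectory,

$$X^h=-\gamma\beta\,\langle v,Ju\rangle\langle v,u\rangle\,\partial_\theta.$$

The fields $X$, $\partial_\theta$ and $[X,\partial_\theta]$ are independent over $M^*$, so $\zeta_t(\partial_\theta)$ vanishes on no interval. Therefore $v$ is parallel or perpendicular to $u$ throughout $I$.

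It follows that $g\parallel u$ and $\dot\theta=\dot\varphi=\dot\psi$ on $I$. But $g\parallel u$ and (4) give $\dot\theta=-\gamma\dot\varphi$. All three derivatives therefore vanish. On $I$, the track is a Riemannian geodesic tangent to $g$.

The same conclusion holds for all nearby energies. Perturb $E$ by $\varepsilon\beta y$, with $\beta$ a bump function at a middle point of this arc. The new track begins as before, so it follows the same geodesic. The new gradient is not tangent to it, a contradiction. □

This proof uses an orientation only along a track, so it also applies to nonorientable $M$.

## 3. Construction of a Convex Piece

### 3.1. Pieces and cuts

A *piece* is a compact connected surface with nonempty piecewise smooth boundary, immersed in $M$. Its sides are arcs of tracks, of launch curves, or of $\partial M_0$; in the last case the piece lies on the $M_0$ side. Its interior angles are at most $\pi$, except at finitely many *tips*, which are the ends of slits.

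A piece is *convex* if it has no tips and its image lies in $M^*$. In a convex piece, sufficiently close points are joined by a short track within the piece. This follows from Lemma 2.2 and the uniqueness of short tracks. Recall also that a piece has $\chi<0$ exactly when its fundamental group is not cyclic.

An end of a track arc is *supported* if it lies on the boundary or in the interior of a transversal arc of the cut. A *net* is a finite union of closed tracks and track arcs with supported ends. Cutting along a net creates no angle greater than $\pi$, so it divides a convex piece into convex pieces.

Cutting along an embedded arc with both ends on the boundary raises the total Euler characteristic by one. Cutting along a simple closed curve, or prolonging a slit, leaves it unchanged.

### 3.2. Stopping a slit

We shall cut a surface $W$ in two situations.

1. $W=M_0$, assumption (A) holds, and the tips are ends of initial arcs of launch tracks.
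2. $W$ is a convex piece bounded by closed tracks, with a single slit issuing transversally from $\partial W$.

In both situations every end of a cut, other than a tip or an extremum, is supported. The *ray* of a tip is the prolongation of its slit.

Suppose a ray $\rho$ stays in $W$ forever without meeting itself. Its limit set $\omega(\rho)\subset W$ consists of extrema and complete tracks, which we call *leaves*. The ray follows every compact arc of a leaf arbitrarily closely at arbitrarily late times. Hence a leaf crosses neither itself, nor another leaf, nor any arc that $\rho$ avoids. A leaf is *recurrent* if it lies in the limit set of one of its halves; we orient it toward that half.

**Lemma 3.1.** *Such a ray has a recurrent leaf.*

**Proof.** If $\omega(\rho)$ contains no extremum, take an orbit in a minimal subset of the limit set of the trajectory.

Otherwise that limit set contains a hyperbolic steady state and, by (A), other points. The Butler–McGehee lemma [14] states that it then meets both the stable and the unstable manifold outside the steady state. One of these is one-dimensional and projects to the launch curve. So some launch track $\rho'$ is a leaf, and $\omega(\rho')\subset\omega(\rho)$.

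Repeat the argument with $\rho'$. There are finitely many launch tracks. We therefore reach either a limit set without extrema or a launch track contained in its own limit set. □

A *transversal* of a leaf is a short open track arc crossing it.

**Lemma 3.2.** *Let $Q$ be a piece with tips, in either situation.*

*(a) If a ray meets $\partial Q$, itself or another ray, one tip can be removed by cuts that raise the total Euler characteristic by one.*

*Otherwise let $\rho$ be any ray and $\lambda$ a recurrent leaf of $\rho$.*

*(b) If $\lambda$ is closed, the tip of $\rho$ can be removed with an increase of two, and one resulting piece is a disc without tips.*

*(c) If $\lambda$ is not closed, a forward half of it lies in the interior of $Q$, and the tip can be removed with an increase of two.*

*In (b) and (c), the new cuts lie on $\rho$, on $\lambda$, and on an arbitrarily short transversal of $\lambda$.*

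**Proof.** For (a), cut along the ray up to its first meeting with $\partial Q$ or with itself. If it meets another tip or ray, first prolong the other slit past the meeting point. Two launch tracks cannot meet head on, by (A), so the new end is supported.

Suppose (a) does not apply. If $\lambda$ meets an existing cut, it runs along it. It cannot reach a supported end, since $\rho$ would then meet the support. The cut is therefore a closed track, or a launch arc ending at a tip. Thus a closed $\lambda$ is either interior to $Q$ or a boundary component, and a nonclosed $\lambda$ has a forward half in the interior.

For (b), consider a thin collar on one side of $\lambda$. Since $\rho$ does not cross $\lambda$, it is nearly parallel to $\lambda$ there. Each passage through the collar is a graph $y=f(t)$ over a lift of $\lambda$. If $L$ is the length of $\lambda$, then $f(t+L)-f(t)$ has constant sign, because $\rho$ is simple. A passage that enters the collar and comes very near $\lambda$ makes more than one turn, with negative sign. It therefore never leaves, and $\rho$ spirals monotonically onto $\lambda$.

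Cut along $\lambda$ if it is interior. Prolong the slit just past a late crossing of a transversal, and cut the transversal from that crossing to $\lambda$. Then stop $\rho$ at its next crossing. These are two cuts from boundary to boundary, and the region between the last turn and $\lambda$ is a disc.

For (c), recurrence shows that $\lambda$ meets a transversal in infinitely many points, each a limit of crossings of $\rho$. Some crossing of $\rho$ therefore falls between two earlier ones. Prolong the slit until just before that crossing, cut the transversal between the two adjacent earlier crossings, and stop $\rho$ on this cut. □

### 3.3. Removing the singular points

**Lemma 3.3.** *Let $Q$ be a piece without tips, all of whose extrema lie on sides that follow their launch curves and end at corners. Then $Q$ contains a convex piece whose fundamental group maps onto that of $Q$.*

**Proof.** Let $p\in\partial Q$ be an extremum. Take a track from Lemma 2.3 on the side of $Q$, and follow both halves until they meet $\partial Q$. They do so at the latest near the corners ending the side, where the launch curve leaves $Q$ transversally. This arc lies in a thin collar of $\partial Q$, and its ends are on opposite sides of $p$. It therefore separates $p$ from the complement of the collar.

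Cut along one such arc for each $p$, and keep the piece containing the complement of the collar. □

**Proposition 3.4.** *If $\chi(M)<0$ and (A) holds, there is a convex piece with negative Euler characteristic.*

**Proof.** *Step 1: the count.* Suppose $E$ has $m$ extrema and $m'$ saddles, so that $m-m'=\chi(M)$. Slit $M_0$ along a short arc of the launch curve through each extremum. Write $k(Q)$ for the number of tips of a piece. The slit surface satisfies

$$\chi+k=(\chi(M)-m'-m)+2m=2\chi(M). \tag{7}$$

Among all pieces obtainable by further cuts as in situation 1, choose $Q$ with $\chi(Q)+k(Q)<0$ and with $k=k(Q)$ least. If $k=0$, apply Lemma 3.3. Assume $k>0$.

The cuts of Lemma 3.2(a) preserve the sum of $\chi+k$ over the pieces. So do those of Lemma 3.2(b), once the disc is discarded. Both would contradict the choice of $Q$. Thus the rays $\rho_1,\dots,\rho_k$ are infinite, simple and disjoint, and each $\rho_i$ has a nonclosed recurrent leaf $\lambda_i$.

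Applying Lemma 3.2(c) to every ray would raise $\chi$ too much. Instead we pass to a cover in which many rays stop on the same transversal.

*Step 2: the leaves are spread out.* Let $\widetilde Q$ be the universal cover, whose deck group $F$ is free. Let $\lambda$ be a forward half of some $\lambda_i$ in the interior of $Q$, starting at $z$. Let $\tau$ be an interior transversal at $z$. We claim that a lift $\tilde\lambda$ meets infinitely many lifts of $\tau$.

Suppose not. Let $Z$ be the closure of $\tilde\lambda$, and let $\tilde z$ be its initial point. If $f\tilde z\in Z$ with $f\ne1$, then $\tilde\lambda$ accumulates at $f\tilde z$ without crossing the lifted leaf through that point. It therefore accumulates on all of $f\tilde\lambda$, so $fZ\subset Z$. Then $f^j\tilde z\in Z$ for every $j\ge1$, contrary to our supposition.

We can therefore shorten $\tau$ so that $\tilde\lambda$ meets only one lift of it. By recurrence there is an arc of $\lambda$ that starts and ends on $\tau$, with both ends strictly between two of its other crossings of $\tau$. Add the segment of $\tau$ between these two crossings. The result is a connected net that lifts to $\widetilde Q$, so it lies in a disc in $Q$.

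Cut along this net. The outer piece has Euler characteristic $\chi(Q)-1$ and the same tips. The ray $\rho_i$ now meets its boundary, and Lemma 3.2(a) contradicts the choice of $Q$. This proves the claim.

*Step 3: stopping all rays in a cover.* Choose disjoint interior transversals $\tau_i$ of the $\lambda_i$. Prolong the slits until the $i$th one crosses $\tau_i$ on both sides of a point of $\lambda_i$, leaving no tip on a transversal.

Since $\rho_i$ follows arbitrarily long arcs of $\lambda_i$, Step 2 shows that a lift of $\rho_i$ meets infinitely many lifts of the part of $\tau_i$ between these crossings. The slits divide that part into finitely many segments. One of them, $\beta_i$, still has this property. Both its ends lie on slits.

Fix $n$ with $k(1+\ln n)/n<1$. For each $i$, choose a set $F_i\subset F$ of $n$ elements such that $\tilde\rho_i$ meets $f\tilde\beta_i$ for all $f\in F_i$. Free groups are residually finite. Hence $F$ has a finite quotient $\Phi$, of order $d$, in which the elements of each $F_i$ remain distinct. In the corresponding cover, the lifts of $\rho_i$ and $\beta_i$ are indexed by $\Phi$. The ray with index $e$ meets the segments with indices in $eF_i$.

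There is a set $S_i\subset\Phi$ meeting every $eF_i$, with

$$|S_i|\le d(1+\ln n)/n.$$

Indeed, by the usual random covering argument, select each element with probability $(\ln n)/n$ and add one element for each missed set. The expected size satisfies this bound.

Cut the cover along the lifts of $\beta_i$ indexed by $S_i$, for every $i$. Then stop each of the $kd$ rays at the first such segment it meets. No tips remain, and the total Euler characteristic is

$$d\chi(Q)+kd+\sum_i|S_i|<d\,(\chi(Q)+k+1)\le0.$$

Some piece has $\chi<0$, and Lemma 3.3 applies to it. □

## 4. Chaos in a Convex Piece

### 4.1. Cores

Let $Q$ be a convex piece, with its intrinsic distance, regarded as part of a slightly larger immersed surface. Call $r>0$ *admissible* if, at scales up to $100r$, tracks are nearly straight and points of $Q$ are joined by unique short tracks lying in $Q$. All small $r$ are admissible.

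A set $C\subset Q$ is *$r$-convex* if $[x,y]\subset C$ whenever $x,y\in C$ are within distance $r$. The local description of such sets below follows the Riemannian argument in [15].

**Lemma 4.1.** *Suppose $Q$ is not a disc. Among the compact connected $r$-convex sets whose fundamental group maps onto $\pi_1Q$, there is a minimal one, called a core. A core is an embedded closed track or a subsurface bounded by closed tracks. If $Q$ is covered by $\nu$ balls of radius $r/100$, each of these tracks has length at most $3r\nu$.*

**Proof.** The intersection of a chain of such sets is compact, connected and $r$-convex. Late members of the chain lie arbitrarily near it. Their loops are thus homotopic in $Q$ to broken tracks in the intersection. Zorn's lemma gives a minimal set $C$.

Three nearby points of $C$ that are not on one short track span a solid triangle in $C$. So if $C$ has no interior, it is locally a track segment. Since $\pi_1C\neq1$, it is then a closed track.

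If $C$ has interior, taking cones over small open discs shows that the closure of its interior is open in $C$. The interior is therefore dense. Near a frontier point, $C$ is star-shaped with respect to every point of a small open disc. Its frontier is then a continuous graph in polar coordinates about the center of that disc. Hence $C$ is a surface with boundary.

Take nearby points $x,y$ on this graph. If the boundary arc between them differs from $[x,y]$, remove the cap between the two, keeping $[x,y]$. What remains is a compact deformation retract of $C$. It is $r$-convex, because a short track entering and leaving the cap would meet $[x,y]$ twice. This contradicts minimality, so the boundary consists of tracks.

Finally, mark points at spacing $r$ on one of these closed tracks. If three marks lay in one ball of radius $r/100$, the three disjoint arcs through them would be nearly parallel. By $r$-convexity, the middle arc would meet the interior of $C$, which is impossible. So there are at most $2\nu$ marks. □

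**Lemma 4.2.** *If some convex piece has $\chi<0$, then there is a convex piece $P$ with $\chi(P)<0$, bounded by closed tracks, with no simple closed track in its interior.*

**Proof.** Choose $\kappa>0$ with $|\Omega|\le\kappa\,dA$ on the image of the given piece, and put $\delta=\pi/(4\kappa)$. Consider all convex pieces with $\chi<0$ that are bounded by closed tracks and map into this image. Lemma 4.1 shows that there is one. Among those of least genus, choose $P_1$ with area less than $\delta$ above the infimum. Let $P$ be a core of $P_1$.

Suppose $\lambda$ is a simple closed track in the interior of $P$. It separates, since otherwise cutting along it would lower the genus. One side, $P'$, has $\chi<0$. The other side, $A$, therefore has area less than $\delta$. By (5), $\chi(A)=0$, so $A$ is an annulus.

We show that $P'$ is $r$-convex, contradicting the minimality of $P$. Otherwise some short track $[x,y]$ runs in $A$ with both ends on $\lambda$, and cuts off a disc with two corners.

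Suppose both interior angles are below $\pi/4$. The branches of $\lambda$ leaving $x$ and $y$ are then graphs over $[x,y]$ on the same side. Each meets $[x,y]$ only at its own starting point, so the two graphs cross. This is impossible because $\lambda$ is simple.

The angles therefore sum to at least $\pi/4$. By (5) the disc has area at least $\delta$, a contradiction. □

### 4.2. A filling net

Fix $P$ as in Lemma 4.2.

**Lemma 4.3.** *There is a closed track $\sigma$ in the interior of $P$ whose image carries all of $\pi_1P$. There are also track arcs from $\partial P$ to $\sigma$ which, together with $\sigma$, cut $P$ into discs.*

**Proof.** We use the following observation. Cut a convex piece $W$, bounded by closed tracks, along a net meeting its interior. If a resulting piece has $\chi<0$, then some boundary track of its core lies in the interior of $W$. Otherwise the interior of the core would be open and closed in the interior of $W$, although it avoids the net.

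Take a connected threefold cover of $P$, so that $\chi\le-3$. Start a slit at its boundary and stop it by Lemma 3.2. The total Euler characteristic remains negative. The observation gives an interior closed track, and we let $\sigma$ be its projection to $P$.

Now cut $P$ itself along any net meeting its interior. A closed track embedded in a resulting piece is either interior to that piece or a boundary component without corners. In both cases it is simple in $P$, so it is a component of $\partial P$. By Lemma 4.1 and the observation,

$$\text{every piece is a disc, or an annulus containing a component of }\partial P. \tag{8}$$

Applied to the net $\sigma$, this shows that the image of $\sigma$ carries $\pi_1P$.

From each component of $\partial P$, start a track transversally. It must reach $\sigma$ before meeting itself or returning to $\partial P$. Otherwise Lemma 3.2 would give a net disjoint from $\sigma$; here the leaves miss $\sigma$ because they are simple and do not cross it. The piece containing $\sigma$ would then contradict (8). The arcs obtained in this way cut the remaining annuli into discs. □

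We call these arcs *spokes* and the discs *cells*.

### 4.3. Periodic orbits and entropy

The group $F=\pi_1P$ is free of rank at least two. Embed its Cayley tree in the interior of the universal cover $\widetilde P$ by lifting a spine of $P$. Thus $\widetilde P$ is a thickened tree.

For a nontrivial finitely generated subgroup $L\le F$, let $K$ be its minimal invariant subtree. Let $|L|$ denote the number of edges of $K/L$.

**Lemma 4.4.** *The cover $\widetilde P/L$ can be cut to give a convex piece $Q_L$ containing $K/L$ and consisting of at most $C|L|$ cells. The constant $C$ does not depend on $L$.*

**Proof.** In $\widetilde P$, retain the following curves:

1. every lift of $\sigma$ that misses $K$;
2. every compact arc of a lift of $\sigma$ that misses $K$ and has both ends on other lifts of type 1;
3. every lifted spoke that misses $K$ and ends on a retained curve of type 1 or 2.

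This system is locally finite and $L$-invariant, misses $K$, and has supported ends. We claim that it contains every point of the lifted net farther than $R$ from $K$, with $R$ independent of $L$.

If $\sigma$ is contractible, its lifts have bounded diameter and the claim is immediate.

Otherwise each lift follows an axis in the tree. The union of the lifts is connected by Lemma 4.3, and the axes are not all equal. So some two lifts with different axes cross. By translation and periodicity, every lift has such crossings at bounded intervals.

Distinct axes in a free group have bounded overlap, and there are finitely many crossing pairs modulo $F$. Hence two crossing lifts with different axes can stay a bounded distance apart only for a uniformly bounded length.

Let $y$ be far from $K$ on a lift $\sigma_1$ that meets $K$. Let $\sigma_2$ be a lift with a different axis, crossing $\sigma_1$ within a bounded distance of $y$. If $\sigma_2$ also met $K$, both lifts would pass near every point of the long tree path from $y$ to $K$. This is impossible, so $\sigma_2$ is of type 1. Such crossings occur on both sides of $y$, and thus $y$ lies on an arc of type 2. Distant spokes are then retained too, proving the claim.

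Cut along the retained system. The component containing $K$ lies within a uniform distance of $K$, and its quotient by $L$ is the required piece. □

**Proposition 4.5.** *If an energy admits a convex piece with $\chi<0$, then (2) is chaotic. All sufficiently $C^\infty$-close energies also admit such a piece.*

**Proof.** *Chaos.* Let $w\in F$ be a cyclically reduced word of length $n$ that is not a proper power. Apply Lemma 4.4 to $L=\langle w\rangle$. The pieces $Q_L$ are assembled from finitely many types of cells with finitely many local configurations. Hence one $r$ is admissible for all of them, and $Q_L$ is covered by $O(n)$ balls of radius $r/100$.

The interior of $\widetilde P/L$ is an annulus, and a core of $Q_L$ carries its fundamental group. One of the tracks in Lemma 4.1 therefore represents $w^{\pm1}$. Its length is at most $C_1n$.

Up to conjugacy and inversion, there are at least $c_1 3^n/n$ such words. We obtain that many distinct, pairwise nonhomotopic closed tracks in $P$.

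Fix a small $\eta>0$. At least $c_2 3^n/n^2$ of these tracks have lengths within $\eta$ of one another. No two of them remain $\eta$-close for time $C_1n$, since they would then be homotopic. The flow (3) therefore has entropy at least $(\log3)/C_1$ on the compact set of unit vectors whose complete tracks stay in $P$.

The immersion $P\to M^*$ has uniformly finite fibers, so projection preserves this entropy [16] and the exponential number of closed orbits. On the image, $|g|$ is bounded above and away from zero. Returning to the time of (2) changes periods by bounded factors and preserves positivity of entropy [17].

*Persistence.* We first find a convex piece with $\chi<0$ and a corner on every boundary component. Let $f_1,f_2$ be two basis elements of $F$. Choose $j$ so large that $f_1^jf_2^j$ occurs in no cyclically reduced power, positive or negative, of $\sigma$ or of a boundary curve of $P$. Put

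$$L=\langle f_1^jf_2^jf_1,\ f_2f_1^jf_2^j\rangle.$$

Reduced products of these two generators involve no cancellation in $F$. So $L$ has rank two and contains no nontrivial conjugate of one of those powers.

A boundary component of $Q_L$ without corners covers $\sigma$ or a component of $\partial P$. It must therefore be contractible, and we fill in the disc that it bounds. The resulting convex piece has $\chi<0$ and a corner on every boundary component.

Subdivide its sides into short tracks. Moving a vertex with angle below $\pi$ slightly inward makes both neighboring angles smaller. Repeating this, we make every angle strictly less than $\pi$. For a nearby energy, the short tracks joining the same vertices still bound a convex piece of the same topology. □

### 4.4. The main theorem

**Theorem 4.6.** *Let $M$ be a closed connected Riemannian surface with $\chi(M)<0$, and let $\gamma>0$.*

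1. *The dynamics (2) is chaotic for every energy satisfying (A).*
2. *It is chaotic for every energy in an open and dense subset of $C^\infty(M)$.*

**Proof.** If $M$ is oriented, the first assertion follows from Propositions 3.4 and 4.5. These also give chaos in a neighborhood of each energy satisfying (A). Such energies are dense by Lemma 2.4.

If $M$ is nonorientable, apply the two propositions to its oriented double cover. Assumption (A) lifts to the cover, and chaos descends under the two-to-one projection. □

## 5. Consequences and Examples

### 5.1. Dimers of positive length

**Corollary 5.1.** *Suppose (2) is chaotic. For every $l_0>0$, uncountably many solutions of (1) with $l(0)=l_0$ have a limit set of positive entropy containing no steady state.*

**Proof.** By the variational principle, the chaotic set carries an ergodic measure of positive entropy. Regard it as an invariant measure of (1) on $\{l=0\}$.

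The stable manifold theorem [18] gives, at almost every point, a manifold of solutions converging exponentially to its trajectory. Its tangent space is the sum of the Oseledets spaces with negative exponents.

A tangent vector with nonzero $l$-component grows exponentially in backward time. So the Oseledets spaces with nonnegative exponents lie in $\ker dl$, and the stable space does not. The stable manifold therefore contains points with $l>0$. Shift time so that $l(0)=l_0$.

Almost every trajectory is forward dense in the support of the measure, and each single trajectory has measure zero. This gives uncountably many solutions whose limit set is that support. □

### 5.2. A ring with fixed bond lengths

Consider five atoms in the plane, joined in a cycle by bonds of unit length. Fix one bond to remove rigid motions. Six coordinates remain, subject to four quadratic constraints. The constraint set is a closed orientable surface of genus four [19].

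Theorem 4.6 and Corollary 5.1 thus apply to an open and dense set of smooth energies on this configuration space, for any fixed positive relaxation constants.

### 5.3. The torus and the Klein bottle

**Theorem 5.2.** *If $\chi(M)=0$ and (A) holds, then either a launch trajectory fails to converge or (2) has a periodic orbit. In particular, a residual set of energies has a non-convergent trajectory.*

**Proof.** Pass to the oriented cover if necessary. If every launch trajectory converges, then by (A) every launch track reaches $\partial M_0$. Lemma 3.2(a) removes all tips.

By (7), the Euler characteristics of the pieces sum to zero, so one piece is not a disc. Lemmas 3.3 and 4.1 give a closed track in it. The last assertion follows from Lemma 2.4. □

### 5.4. The sphere

Some topological hypothesis is necessary. On the unit sphere, let $E=\frac12x^TAx$, where $A$ is symmetric with distinct eigenvalues. Put $w=x\times v$. A direct computation from (2) gives

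$$\frac{d}{dt}\,\tfrac12w^TAw=(w^TAx)^2+\gamma\,(w^TAv)^2.$$

The right side vanishes only when $w$ is an eigenvector. On that invariant set, $\dot E=(v^TAx)^2$, which vanishes only at steady states. Hence the chain recurrent set [20] consists of finitely many hyperbolic steady states.

This property persists under small perturbations, by hyperbolicity and the upper semicontinuity of the chain recurrent set. Every trajectory of (2) therefore converges, for every energy near $E$.

## 6. Conclusion

On a closed constraint surface of negative Euler characteristic, the limit dynamics of CSDD is chaotic for an open and dense set of energies. This holds for each fixed metric and each choice of positive relaxation constants, so no such choice makes the method globally convergent for typical energies. The obstruction comes from the count (7), in which the numbers of critical points cancel and only the topology remains.

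Several questions remain open. We have not shown that the chaotic set attracts a set of positive measure, so convergence from almost every initial condition is not excluded. We do not know whether (A) can be dropped, or whether some metric on the torus admits an open set of energies with zero entropy. Finally, Lemma 2.1 is special to surfaces, and constraint manifolds of higher dimension will require a different argument.

## References

[1] J. Zhang and Q. Du, Constrained shrinking dimer dynamics for saddle point search with constraints, J. Comput. Phys. 231 (2012), 4745–4758.

[2] G. Henkelman and H. Jónsson, A dimer method for finding saddle points on high dimensional potential surfaces using only first derivatives, J. Chem. Phys. 111 (1999), 7010–7022.

[3] W. E and X. Zhou, The gentlest ascent dynamics, Nonlinearity 24 (2011), 1831–1842.

[4] J. Zhang and Q. Du, Shrinking dimer dynamics and its applications to saddle point search, SIAM J. Numer. Anal. 50 (2012), 1899–1921.

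[5] J. Yin, Z. Huang and L. Zhang, Constrained high-index saddle dynamics for the solution landscape with equality constraints, J. Sci. Comput. 91 (2022), 62.

[6] Y. Hu and L. Grazioli, Constrained dynamics for searching saddle points on embedded Riemannian submanifolds of Euclidean space, arXiv:2601.03931.

[7] Q. Du and B. Shi, Convergence analysis of the discrete constrained saddle dynamics and their momentum variants, arXiv:2601.22341.

[8] A. Levitt and C. Ortner, Convergence and cycling in walker-type saddle search algorithms, SIAM J. Numer. Anal. 55 (2017), 2204–2227.

[9] M. P. Wojtkowski, Weyl manifolds and Gaussian thermostats, Proc. ICM Beijing 2002, arXiv:math/0304461.

[10] E. I. Dinaburg, On the relations among various entropy characteristics of dynamical systems, Math. USSR Izv. 5 (1971), 337–378.

[11] J. Denvir and R. S. MacKay, Consequences of contractible geodesics on surfaces, Trans. Amer. Math. Soc. 350 (1998), 4553–4568.

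[12] D. Eppstein and J. Erickson, Raising roofs, crashing cycles, and playing pool, Discrete Comput. Geom. 22 (1999), 569–592.

[13] J. H. C. Whitehead, Convex regions in the geometry of paths, Quart. J. Math. 3 (1932), 33–42.

[14] H. I. Freedman and P. Waltman, Persistence in models of three interacting predator-prey populations, Math. Biosci. 68 (1984), 213–231.

[15] J. Cheeger and D. Gromoll, On the structure of complete manifolds of nonnegative curvature, Ann. of Math. 96 (1972), 413–443.

[16] R. Bowen, Entropy for group endomorphisms and homogeneous spaces, Trans. Amer. Math. Soc. 153 (1971), 401–414.

[17] T. Ohno, A weak equivalence and topological entropy, Publ. Res. Inst. Math. Sci. 16 (1980), 289–298.

[18] D. Ruelle, Ergodic theory of differentiable dynamical systems, Publ. Math. IHÉS 50 (1979), 27–58.

[19] M. Kapovich and J. Millson, On the moduli space of polygons in the Euclidean plane, J. Differential Geom. 42 (1995), 133–164.

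[20] C. Conley, Isolated Invariant Sets and the Morse Index, CBMS Regional Conference Series 38, Amer. Math. Soc., 1978.
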